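# Adaptive Nonparametric Regression with an Arbitrary Joint Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random-design regression over a Hölder ball of order $s$ in dimension $d$. The error vector is independent of the design but otherwise has an arbitrary law on $\mathbb R^n$: it need not have independent coordinates, stationarity, mixing, a density or any moment. To each realized error vector we attach a critical resolution, the finest scale at which the information destroyed by adding Gaussian noise exceeds the metric entropy of the ball. For $2\le s\le d$, this resolution determines the minimax accuracy for the regression gradient under every error law. For all $s$ and $d$, it determines the minimax rate for the regression function, modulo a constant, under every log-concave error law. Both statements hold up to logarithmic factors in the entropy threshold and in the error, and the error is measured outside a set of small volume. A smoothed profile likelihood estimator attains these bounds without knowing the law, over any family whose coding complexity is at most the metric entropy up to logarithms. For $s\le d$, this includes parametric linear filters of IID innovations with a completely unknown bounded distribution.

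**JEL classifications:** C13, C14, C22

**Key Words:** Adaptive Estimation, Dependent Errors, Irregular Errors, Minimax Rate, Profile Likelihood, Smoothed Fisher Information.

## 1 Introduction

This paper concerns the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

in which the $X_i$ are IID on $[0,1]^d$, $m$ is an unknown smooth function, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is independent of the regressors and has some law $P$ on $\mathbb R^n$. We ask how accurately an oracle who knows $P$ can estimate $m$, and when the same accuracy is available without that knowledge.

For IID errors with a regular density, knowledge of the law improves the constant in the risk. Linton and Xiao (2007) show that this gain can be had adaptively. Jin, Su and Xiao (2014) obtain it jointly for the conditional mean and variance, and suggest an extension to time series. Young, Shah and Samworth (2026) let the error law vary with the regressors, and Zhao and Yang (2023) give minimax rates for known regular location-scale families. Irregular IID errors can improve the rate itself; see Jirak, Meister and Reiß (2014) and Baraud, Birgé and Sart (2017). For finite-dimensional parameters, law-by-law benchmarks are studied by Gupta et al. (2022), Compton and Valiant (2025), Compton and Schramm (2026), and Wang and Gao (2026).

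Work on dependent errors has relied on particular structures. Xiao et al. (2003), Su and Ullah (2006), and Linton and Xiao (2019) improve constants by exploiting linear autocorrelation, nonlinear autocorrelation and dynamic heteroskedasticity, respectively. Hall and Hart (1990) and Yang (2001) study rates under long memory. We know of no earlier minimax characterization for general joint laws. The usual method adds up the information in individual observations, and for a general $P$ there is no such sum.

We make three contributions. First, we define a critical resolution, depending on $P$ and on the realized errors, and construct an estimator that attains the corresponding accuracy for $\nabla m$ under every $P$ when $s>1$. Second, we prove that for $2\le s\le d$ no estimator does better under any $P$, apart from logarithmic factors in the threshold and the error. For log-concave $P$ we obtain matching bounds for $m$ itself, modulo a constant, for all $s$ and $d$. Third, we show that ignorance of $P$ does not change these bounds when the family of candidate laws is no more complex than the Hölder ball.

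Two tools replace independence. One is an entropy inequality that converts bounds on the characteristic function of $g(X_1)$, for a difference $g$ of regression functions, into information bounds valid for all laws on $\mathbb R^n$. The other is an exponential tail bound for the Fourier decay of $g(X_1)$ when $g$ is a Gaussian series. Several ingredients are borrowed. Smoothed Fisher information as a benchmark is taken from Gupta et al. (2022). The entropy inequality rests on Borell's (1982) reverse hypercontractivity, and its dual form was suggested by the Sinkhorn entropy of Feydy et al. (2019). The tail bound develops the moment method of Kahane (1985).

The results have limits. They concern rates and not constants, and the loss disregards a set of small volume. The lower bound for unrestricted laws is proved only for $2\le s\le d$. The estimator is not claimed to be computationally practical.

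Section 2 defines the critical resolution and the estimator. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

We write $L=\log n$ and $\gamma=d/s$. The vector $Z$ is standard normal and independent of everything else, $\phi_t$ is the $N(0,tI)$ density, and $P_t=P*\phi_t$ has density $p_t$. Differential entropy is $H$, and $\mathcal I$ is the trace of the Fisher information matrix for location. For a function $g$, let $g(X)=(g(X_i))_{i\le n}$ and

$$\|g\|_\beta=\min\{r:\operatorname{vol}(|g|>r)\le\beta\},\qquad [g]_\beta=\min_{a\in\mathbb R}\|g-a\|_\beta .$$

Positive constants $c,C$ depend only on the fixed parameters in the assumptions, never on $P$ or $m$. Throughout, $n$ exceeds such a constant.

## 2 The Model and Estimator

Section 2.1 introduces the benchmark for a known error law. Section 2.2 constructs an estimator for an unknown one.

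### 2.1 The Information in the Error Vector

We assume the following.

**A1.** The $X_i$ are IID with a density on $[0,1]^d$ bounded between two fixed positive constants. They are independent of $\varepsilon$.

**A2.** $m\in\Theta$, the unit Hölder ball of order $s>0$: the derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one.

For integers $k$ let $t_k=2^{-k}$ and $\eta_k=\sqrt{t_k}$, and put $K=\lceil12s\log_2n\rceil$. Define

$$\lambda_k=E\left[\log p_{t_k}(\varepsilon+\eta_kZ)\mid\varepsilon\right],\qquad \iota_k=\lambda_k-\lambda_{k-1}. \tag{2.1}$$

These are finite for every $P$. The variable $\iota_k$ is the log-likelihood of the realized errors that is lost when the variance of added noise doubles. If $P$ has second moments, de Bruijn's identity gives

$$E\iota_k=J_k(P):=H(P_{2t_k})-H(P_{t_k})=\frac12\int_{t_k}^{2t_k}\mathcal I(P_t)\,dt .$$

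Gibbs' inequality, applied conditionally on $\varepsilon$, gives $\iota_k\le\frac n2\log2$.

The metric entropy of $\Theta$ at radius $\eta$ is of order $\eta^{-\gamma}$. For $\rho\ge\gamma$ and $B>0$, the *critical resolution* is

$$\delta_\rho(B)=\min\{\eta_k:\ 0\le k\le K,\ \iota_k\ge B\eta_k^{-\rho}\},\qquad\min\emptyset=\infty. \tag{2.2}$$

It is random, as it must be: $P$ could produce no noise with probability one half and Gaussian noise otherwise.

Some laws, such as those on a fine lattice, carry much more information at a fine scale than at a coarser one. This is excluded on the event

$$\mathcal R_A=\{\iota_l\le L^A(\iota_k^++1)\ \text{ for all }-K\le k<l\le K\}.$$

**Proposition 2.1** *If $P$ is log-concave, then $t\,\mathcal I(P_t)$ is nondecreasing in $t$. With probability at least $1-C/L$,*

$$|\iota_k-J_k(P)|\le\tfrac12J_k(P)+CL^2\quad\text{for all }|k|\le K,$$

*and $\mathcal R_3$ occurs.*

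### 2.2 The Adaptive Estimator

Suppose that $P$ is only known to lie in a family $\mathcal P$.

**A3.** For known constants $\rho\ge\gamma$ and $A\ge3$, and all $t\ge t_{K+1}$,

$$\log\int\sup_{P\in\mathcal P}p_t(y)\,dy\le L^A(1+t^{-\rho/2}).$$

The left side is Shtarkov's (1987) coding complexity of the smoothed family. It vanishes for $\mathcal P=\{P\}$, so A3 does not restrict a known law.

Put $w=L^{-A-5}$ and $\Delta_k=w^{-2\gamma-1}(1+\eta_k^{-\rho})$. Let $\mathcal N_k\subset\Theta$ be a minimal $w^2\eta_k$-net in the supremum norm, so that $\log|\mathcal N_k|\le\Delta_k$. For $f\in\Theta$, let $f_{[k]}$ be a nearest point of $\mathcal N_k$. The estimator has three steps, in which $|k|\le K$.

1. Profile out the error law and the law of the approximation error:
$$q_k=\Big(\sup_{P\in\mathcal P}p_{t_k/2}\Big)*\Big(\sup_R\,\phi_{t_k/2}*R^{\otimes n}\Big),\qquad\ell_k(y)=E\log q_k(y+\eta_kZ),$$
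where $R$ ranges over the laws on $[-\eta_k,\eta_k]$.

2. Compute
$$\hat\lambda_k=\max_{f\in\mathcal N_k}\ell_k(Y-f(X)),\qquad\hat T_k=\Delta_k\Big\{1+w^2\max_{k<l\le K}\frac{(\hat\lambda_l-\hat\lambda_{l-1})^+}{\Delta_l}\Big\},$$
where an empty maximum is zero.

3. Choose a function that nearly maximizes the profile likelihood at all scales:
$$\hat m\in\arg\min_{f\in\Theta}\ \max_{|k|\le K}\frac{\hat\lambda_k-\ell_k(Y-f_{[k]}(X))}{\hat T_k}. \tag{2.3}$$

The criterion depends on $f$ through finitely many net points, so a measurable minimizer exists.

## 3 The Main Results

We first bound the error of $\hat m$ and then that of an oracle.

### 3.1 The Accuracy of the Profile Likelihood Estimator

**Theorem 3.1** *Under A1–A3 there is a constant $C_0$ with the following property. For every $P\in\mathcal P$ and $m\in\Theta$, put $\delta=\delta_\rho(L^{C_0})$. With probability at least $1-C/L$:*

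*(i) if $s>1$, then $\|\nabla\hat m-\nabla m\|_{1/L}\le\delta^{1-1/s}$;*

*(ii) if $\mathcal R_A$ occurs, then $[\hat m-m]_{1/L}\le\delta$.*

The constant cannot be removed from the loss in (ii). Adding one common Gaussian variable to all the errors prevents consistent estimation of the level of $m$.

### 3.2 The Oracle Lower Bound

**Theorem 3.2** *Assume A1 and A2. There is a constant $C_1$ with the following property. Let $P$ be any law on $\mathbb R^n$, let $\delta=\eta_{k_0}\in[n^{-2s},1]$, and let $\mathcal G$ be one of these events:*

*(a) $\{\delta_\gamma(L^{-C_1})>\delta\}$, provided that $2\le s\le d$;*

*(b) $\{\iota_k\le\delta^{-\gamma}\text{ for }k_0\le k\le K\}$, for any $s$ and $d$.*

*For every estimator $\tilde m$, which may use $P$ and the design density, there is $m\in\Theta$ with*

$$\Pr\left(\mathcal G,\ [\tilde m-m]_{1/4}\le L^{-C_1}\delta\right)\le C/L .$$

*If $s>1$, then for every such estimator $\tilde g$ of the gradient there is $m\in\Theta$ with*

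$$\Pr\left(\mathcal G,\ \|\tilde g-\nabla m\|_{1/4}\le L^{-C_1}\delta^{1-1/s}\right)\le C/L .$$

For $2\le s\le d$, Theorems 3.1(i) and 3.2(a) apply together to every error law. Accuracy $\delta^{1-1/s}$ is attainable if the realized information exceeds the metric entropy by a logarithmic factor at some scale $\eta\le\delta$. It cannot be improved by more than a logarithmic factor if the information falls short by a logarithmic factor at all such scales. When A3 holds with $\rho=\gamma$, the upper bound is attained without knowing $P$.

The logarithmic tolerance applies to the threshold as well as to the error. If the information comes within logarithmic factors of the entropy at a fine scale, the two resolutions can differ substantially. For log-concave laws this cannot happen.

**Corollary 3.3** *Assume A1–A3 with $\rho=\gamma$, for any $s>0$ and $d\ge1$. Let $P\in\mathcal P$ be log-concave, and suppose that the solution $\delta_n$ of*

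$$\delta^2\,\mathcal I(P_{\delta^2})=\delta^{-d/s} \tag{3.1}$$

*is at most one. For every $m\in\Theta$, $[\hat m-m]_{1/L}\le L^C\delta_n$ with probability at least $1-C/L$. For every estimator $\tilde m$ there is $m\in\Theta$ such that $[\tilde m-m]_{1/4}>L^{-C}\delta_n$ with probability at least $1-C/L$.*

## 4 Examples

The first example verifies A3 for a large semiparametric family.

**Proposition 4.1** *Let $\mathcal P$ consist of the laws of $M_\theta e$. Here $e_1,\dots,e_n$ are IID with an arbitrary law on $[-1,1]$, and $\theta$ ranges over a bounded set of fixed dimension. Suppose that the matrices $M_\theta$ are invertible and satisfy $\|M_\theta\|\le C$ and $\|M_\theta-M_{\theta'}\|\le n^C|\theta-\theta'|$ in operator norm. Then A3 holds with $\rho=\max(1,\gamma)$. If the law of $e_1$ is known, it holds with $\rho=\gamma$.*

For $2\le s\le d$, one estimator therefore matches the oracle in the sense of Section 3 for uniformly stable ARMA errors started at zero. The coefficients may be unknown, and the bounded innovations may be continuous, discrete or singular.

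*Filtered uniform errors.* Let $\varepsilon=Me$, where the $e_i$ are uniform and the singular values of $M$ lie in $[c,C]$. Fisher information decreases under convolution, so comparison with $M=I$ gives $\delta^2\mathcal I(P_{\delta^2})\asymp n\delta$. Hence $\delta_n\asymp n^{-s/(s+d)}$. This applies to a stable autoregression, although its stationary marginal density is infinitely differentiable.

*Gaussian errors.* If the covariance matrix has eigenvalues $v_i$, then (3.1) reads $\sum_i\delta^2/(\delta^2+v_i)=\delta^{-d/s}$.

*Finite-alphabet errors.* Suppose that $\varepsilon$ takes at most $e^{Cn}$ values, with any dependence. Since $\lambda_k+\frac n2\log(2\pi et_k)$ lies between $\log P\{\varepsilon\}$ and zero, the nonnegative numbers $\frac n2\log2-\iota_k$ sum to $O(n)$ with probability at least $1-e^{-n}$. Thus $\iota_k\ge n/4$ at all but boundedly many scales. With $P$ known, the gradient is estimable at the noiseless rate $n^{-(s-1)/d}$, up to logarithms.

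*Variance functions.* If $Y_i=\sigma(X_i)\varepsilon_i$ with nonzero errors and $\log\sigma\in\Theta$, then $\log|Y_i|$ follows (1.1) conditionally on the observed signs. The results apply to $\log\sigma$ with this conditional error law.

## 5 Conclusions

The value of an error distribution for random-design regression can be measured without a model for its dependence or its density. One compares the information in the realized errors with the metric entropy of the regression class, scale by scale. Up to logarithms, this comparison settles gradient estimation for all laws when $2\le s\le d$, and function estimation modulo constants for all log-concave laws. We leave open the lower bound for unrestricted laws outside this range, and joint estimation of an unknown mean and variance.

# APPENDIX

## A Notation and Preliminary Results

Write $\chi_g(\xi)=Ee^{i\xi g(X_1)}$ for a fixed function $g$. In Fourier formulas a hat denotes the transform. Mutual information is $I(\cdot\,;\cdot)$.

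If $Q$ has bounded support, $H(Q_t)$ is increasing and concave in $t$, with derivative $\mathcal I(Q_t)/2$. Hence

$$J_{k-1}(Q)\le t_k\mathcal I(Q_{2t_k}),\qquad t_k\mathcal I(Q_{t_k})\le4J_{k+1}(Q). \tag{A.1}$$

Let $Q$ be the law of $\varepsilon$ given an event of probability $\alpha$ on which $\varepsilon$ is bounded. Then $Q\le P/\alpha$, so $0\le\mathrm{KL}(Q_t\|P_t)\le\log(1/\alpha)$. It follows that

$$|E_Q\lambda_k+H(Q_{t_k})|\le\log(1/\alpha),\qquad|E_Q\iota_k-J_k(Q)|\le\log(1/\alpha). \tag{A.2}$$

We often suppose that an event has probability greater than $1/n$ and condition on it. We can first shrink it so that $\varepsilon$ is bounded and the probability still exceeds $1/n$. This is why no moments are needed.

**Lemma A.1** *For $a\le n^C$, with $R$ ranging over the laws on $[-a\sqrt t,a\sqrt t]$,*

$$\log\int\sup_R\,\phi_t*R^{\otimes n}\le C(1+a)L^2 .$$

*In particular, $\log\int q_k\le\Delta_k$.*

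**Lemma A.2** *Let $U$ have IID coordinates, independent of $\varepsilon$, with $|U_i|\le\theta\eta_k$ and $\theta\le1$. With probability at least $1-CL^{-2}$,*

$$\ell_k(\varepsilon+U)\ge\lambda_k-L^2(\theta^2\iota_{k+1}^++L).$$

For a positive integrable function $\nu$ on $\mathbb R$, let $\mathcal B(\nu)$ be the convex set of continuous nonnegative $F\in L^2(\mathbb R^n)$ with

$$(2\pi)^{-n}\int\frac{|\hat F(\xi)|^2}{\prod_i\nu(\xi_i)}\,d\xi\le1 .$$

**Lemma A.3** *Let $Q$ have bounded support.*

*(i) Let $t=t_k$, $0<\tau\le t/2$, $0\le v\le1$ and $\nu(\xi)=e^{-\tau\xi^2/2}(1-v+ve^{-2t\xi^2})$. For every $F\in\mathcal B(\nu)$,*

$$-2\int\log F\,dQ_{t-\tau}\ge H(Q_{t-\tau})+cvL^{-1}\{J_{k-1}(Q)-1\}.$$

*(ii) Let $0\le k_1\le K$, and suppose that $\gamma\ge1$ or $k_1=K$. Let $\kappa\in\{k_1,\dots,K\}$ satisfy $\Pr(\kappa\ge k)=\pi_k:=(\eta_k/\eta_{k_1})^\gamma$, and put $\nu(\xi)=Ee^{-2t_\kappa\xi^2}$. There is a bounded function $u>0$ such that*

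$$(2\pi)^{-n}\int|\widehat{uQ}(\xi)|^2\prod_i\nu(\xi_i)\,d\xi\le1$$

*and*

$$2E_Q\log u\ge H(Q_{t_{k_1}})-CL^3\sum_{k_1<k\le K}\pi_kJ_k(Q)-1 .$$

The lower bound uses the following prior. Take a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Put $\varphi_0=\varphi$ and $\varphi_a(x)=x_a\varphi(x)$ for $1\le a\le d$. Given $\delta\in[n^{-2s},1]$, let $j_0$ and $j_1$ be the least integers with $2^{-j_0s}\le\delta$ and $2^{-j_1s}\le\eta_K$. With IID standard normal coefficients, define

$$m_0(x)=L^{-3}\sum_{j=j_0}^{j_1}2^{-js}\sum_{z\in\mathbb Z^d}\sum_{a=0}^d\zeta_{jza}\,\varphi_a(2^jx-z). \tag{A.3}$$

Let $D=2^{j_0d}\asymp\delta^{-\gamma}$. Let $j'$ be the least integer with $D':=2^{j'd}\ge L^{7+3\gamma}D$; then $j'\le j_1$. Finally put

$$\Xi=\frac1{2\eta_K},\quad M(g)=\sup_{|\xi|\le\Xi}|\xi|^\gamma|\chi_g(\xi)|,\quad r_0=L^{-4}2^{-j's},\quad r_1=L^{-4}2^{-j'(s-1)} .$$

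**Lemma A.4** *Let $g$ be the difference of two independent copies of $m_0$.*

*(i) Each of the events $\{[g]_{1/2}\le r_0\}$ and $\{\|\nabla g\|_{1/2}\le r_1\}$ has probability at most $e^{-cD'}$.*

*(ii) If $s\ge2$ and $M\le2\Xi^\gamma$, then $\Pr\{M(g)>M/2\}\le\exp(CDL-cML^{-1-3\gamma})$.*

## B Proofs of the Main Results

### B.1 Proof of Proposition 2.1

Write $p_t=e^{-\Psi}$. Log-concavity and Gaussian smoothing give $0\preceq\nabla^2\Psi\preceq I/t$. The heat-flow identity for Fisher information then yields

$$-\frac d{dt}\mathcal I(P_t)=E\operatorname{tr}(\nabla^2\Psi)^2\le t^{-1}E\operatorname{tr}\nabla^2\Psi=t^{-1}\mathcal I(P_t),$$

which proves the monotonicity.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}f\le E\langle(\nabla^2\Psi)^{-1}\nabla f,\nabla f\rangle$ under $P_t$. For $f=|\nabla\Psi|$ it gives $\operatorname{Var}f\le1/t$. So for $Q\le P/\alpha$, the $L^2$ norms of $\nabla\log p_t$ under $Q_t$ and under $P_t$ differ by at most $2(\alpha t)^{-1/2}$.

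The Fisher information of $Q_t$ relative to $P_t$ equals $-2\frac d{dt}\mathrm{KL}(Q_t\|P_t)$, so its integral over $t$ is at most $2\log(1/\alpha)$. Minkowski's inequality now gives

$$\left|J_k(Q)^{1/2}-J_k(P)^{1/2}\right|\le C\alpha^{-1/2}.$$

By (A.2), neither one-sided violation of the asserted bound can have probability greater than $L^{-2}$. Take a union over $k$. The event $\mathcal R_3$ follows because $J_k(P)$ is nonincreasing in $k$. ■

### B.2 Proof of Theorem 3.1

Put $\sigma_k=\sqrt w\,\eta_k$. Call $g$ *visible at $k$* if

$$1-|\chi_g(\xi)|^2\ge L^{-3}\sigma_k^2\xi^2\quad\text{for all }|\xi|\le1/\sigma_k .$$

**Step 1: visible errors lower the likelihood.** Let either $v=0$ and $\mathcal N=\mathcal N_k$, or $v=w/(2L^3)$ and $\mathcal N=\{f\in\mathcal N_k:m-f\text{ is visible at }k\}$. We claim that, with probability at least $1-1/n$,

$$\ell_k(Y-f(X))\le\lambda_k-cvL^{-1}\iota_{k-1}+2w^2\iota_{k+1}+C\Delta_k\quad\text{for all }f\in\mathcal N. \tag{B.1}$$

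We may suppose that $\mathcal N$ is nonempty. Let $t=t_k$ and $\tau=w^2t$. For $g=m-f$ with $f\in\mathcal N$,

$$|\chi_g(\xi)|^2e^{-\tau\xi^2/2}\le1-v+ve^{-2t\xi^2}.$$

Indeed, the left side is at most $1-2vt\xi^2$ for $|\xi|\le1/\sigma_k$, and at most $e^{-w/2}\le1-v$ otherwise.

Let $\bar q=q_k/\int q_k$, and let $Z'$ be a further standard normal vector. By Plancherel's theorem and convexity,

$$F(y)=\frac1{|\mathcal N|}\sum_{f\in\mathcal N}E\,\bar q^{1/2}\big(y+(m-f)(X)+\sqrt\tau Z'\big)$$

belongs to $\mathcal B(\nu)$ for the $\nu$ of Lemma A.3(i). With $V=\varepsilon+\sqrt{t-\tau}Z$, the variable

$$\frac{\sum_{f\in\mathcal N}\bar q^{1/2}\big(V+(m-f)(X)+\sqrt\tau Z'\big)}{|\mathcal N|\,F(V)}$$

has mean one.

Suppose that (B.1) fails on an event $\mathcal E$ of probability greater than $1/n$. Choose a violating $f$ measurably, and let $Q$ be the law of $\varepsilon$ given $\mathcal E$. By Jensen's inequality, the logarithm of the last display has conditional mean at most $L$. Since $\mathcal E$ and $f$ are independent of $(Z,Z')$,

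$$\begin{aligned}E[\ell_k(Y-f(X))\mid\mathcal E]&\le2\int\log F\,dQ_{t-\tau}+C\Delta_k\\&\le-H(Q_t)+2w^2J_{k+1}(Q)-cvL^{-1}J_{k-1}(Q)+C\Delta_k .\end{aligned}$$

The second line uses Lemma A.3(i) and the concavity of $H(Q_t)$. By (A.2), this contradicts the failure of (B.1) once its constant is large enough.

**Step 2: the estimator.** Work on the event where (B.1) holds for all $|k|\le K$ and both values of $v$, and where Lemma A.2 holds for every $U=(m-m_{[k]})(X)$ with $\theta=w^2$. Its probability is at least $1-C/L$. Put

$$S_k=\sup_{l>k}\iota_l^+/\Delta_l,\qquad T_k=\Delta_k(1+w^2S_k).$$

Then

$$\lambda_k-CT_k\le\ell_k(Y-m_{[k]}(X))\le\hat\lambda_k\le\lambda_k+CT_k .$$

Also $\iota_l\le n\le\Delta_l$ for $l\ge K$. The maximum in the definition of $\hat T_k$ therefore differs from $S_k$ by at most $C(1+w^2S_k)$, so $T_k/2\le\hat T_k\le2T_k$.

The criterion (2.3) is thus at most $C$ at $m$, and hence at $\hat m$. This gives $\ell_k(Y-\hat m_{[k]}(X))\ge\lambda_k-CT_k$ for all $k$. Comparison with (B.1) yields

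$$m-\hat m_{[k]}\text{ visible at }k\quad\Longrightarrow\quad\iota_{k-1}\le CL^4\Delta_k(w^{-1}+wS_k). \tag{B.2}$$

Let $g=m-\hat m$, regarded as a fixed function. The quantity $(1-|\chi_g(\xi)|^2)^{1/2}$ is the standard deviation of $e^{i\xi g}$ under the design law. Replacing $\hat m$ by $\hat m_{[k]}$ changes it by at most $w^{3/2}\sigma_k|\xi|$. So the premise of (B.2) holds whenever

$$1-|\chi_g(\xi)|^2\ge cL^{-2}\sigma_k^2\xi^2\quad\text{for }|\xi|\le1/\sigma_k . \tag{B.3}$$

Let $U,U'$ be the values of $g$ at two fresh design points. Then $1-|\chi_g(\xi)|^2=E\{1-\cos\xi(U-U')\}$. By A1, it suffices to check (B.3) for the uniform design. The same formula gives, for positive integers $N$,

$$1-|\chi_g(N\xi)|^2\le N^2\{1-|\chi_g(\xi)|^2\}. \tag{B.4}$$

In the remaining steps we may assume that $\delta=\eta_{k^*}$ is finite.

**Step 3: the gradient.** Choose $k$ so that $k-1$ maximizes $\iota_l/\Delta_l$ over $l\ge k^*$. For large $C_0$ this maximum exceeds $L^5/w$. In particular $k\le K$. Since $S_k\le\iota_{k-1}/\Delta_{k-1}$ and $L^4w\to0$, the conclusion of (B.2) is false. Hence (B.3) fails at this $k$.

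Partition $[0,1]^d$ into equal cubes of side $h\asymp\sigma_k^{1/s}$, on each of which $g$ is within $\sigma_k/8$ of its Taylor polynomial. The gradients then differ by at most $Ch^{s-1}$.

We use the polynomial van der Corput inequality (Stein and Wainger, 2001, Proposition 2.1). If a real polynomial $p$ of degree at most $b$ has a nonconstant coefficient of modulus $\Lambda$, then $|\int_{[0,1]^d}e^{ip}|\le C_{b,d}\Lambda^{-1/b}$.

Let $C'$ be large, and consider a cube containing a point where $|\nabla g|>C'\sigma_k^{1-1/s}$. After rescaling the cube, the inequality shows that the average of $e^{i\xi g}$ over it has modulus at most $1/2$ for $1/(2\sigma_k)\le|\xi|\le1/\sigma_k$. If such cubes had total volume greater than $1/L$, then $|\chi_g|\le1-1/(2L)$ on that range for the uniform design, and (B.4) would give (B.3). Therefore

$$\|\nabla g\|_{1/L}\le C'\sigma_k^{1-1/s}\le\delta^{1-1/s}.$$

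**Step 4: the function.** Suppose that $[g]_{1/L}>\delta$. For the uniform design, $\Pr(|U-U'|>\delta)\ge1/L$. Since $|U-U'|\le4$, some $k$ with $\delta<\sigma_k\le6$ satisfies

$$\Pr(\sigma_k/\sqrt2<|U-U'|\le\sigma_k)\ge cL^{-2}.$$

This implies (B.3), and $-K<k<k^*$. On $\mathcal R_A$ we have $\Delta_kS_k\le\Delta_k+L^A(\iota_{k-1}^++1)$. Since $L^{A+4}w\to0$, (B.2) gives $\iota_{k-1}^+\le CL^4\Delta_k/w$. A second use of $\mathcal R_A$ gives $\iota_{k^*}\le L^C\delta^{-\rho}$, with $C$ independent of $C_0$. This contradicts (2.2) for $C_0>C$. ■

### B.3 Proof of Theorem 3.2

**Step 1: the prior.** Let $\eta_*=L\eta_K$ and $\psi=\varphi/\{\sum_z\varphi^2(\cdot-z)\}^{1/2}$. Use the prior $m=m_0+m_*$, where $m_0$ is given by (A.3) and

$$m_*(x)=\eta_*\sum_z\zeta_z\,\psi(n^3x-z)$$

has further independent standard normal coefficients.

With probability $1-o(1/n)$, all coefficients affecting $[0,1]^d$ are at most $L$ in modulus. On this event $m\in\Theta$, $\sup|m_0|\le\delta/2$ and $\sup|m_*|\le r_0/4$. If $s>1$, also $\sup|\nabla m_*|\le r_1/4$.

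With probability $1-C/n$, the design points are $2n^{-3}$-separated in the maximum norm, and then $m_*(X)\sim N(0,\eta_*^2I)$. Up to probability $C/n$, we may therefore work with

$$Y=m_0(X)+\varepsilon+\eta_*Z .$$

Let $p(y\mid X)$ be the density of $Y$ given $X$, with $m_0$ integrated out. Call the estimator *successful* if $[\tilde m-m_0]_{1/4}\le r_0/2$, or in the gradient case if $\|\tilde g-\nabla m_0\|_{1/4}\le r_1/2$. For large $C_1$, it suffices to bound the Bayes probability of success together with $\mathcal G$ by $C/L$.

Define $\ell_{k_0}$ with $\mathcal P=\{P\}$. Jensen's inequality and Lemma A.1 give $\int e^{\ell_{k_0}}\le e^{CL^2}$. By Markov's inequality, $\log p(Y\mid X)\ge\ell_{k_0}(Y)-CL^2$ with probability at least $1-1/n$. Now apply Lemma A.2 conditionally on $m_0$, after truncating each $Z_i$ at $L$. Outside an event of probability $CL^{-2}$, $\mathcal G$ implies

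$$\log p(Y\mid X)\ge\lambda_{k_0}-CL^3D . \tag{B.5}$$

Let $\mathcal S$ be the intersection of success, $\mathcal G$, (B.5), and a bound on $|\varepsilon|$ that holds with probability $1-1/n$. We will show that $\Pr(\mathcal S)^2\le CL/n$.

**Step 2: two posterior draws.** Given $(X,Y)$, draw $(m_0',\varepsilon')$ independently from the posterior, and let $\mathcal S'$ be its version of $\mathcal S$. Then $\Pr(\mathcal S)^2\le\Pr(\mathcal S\cap\mathcal S')$. On this intersection, $g=m_0-m_0'$ lies in the set $\mathcal C$ defined by the relevant event of Lemma A.4(i).

Consider case (a). Partition $\mathcal C$ into $O(L)$ sets $\mathcal C_M$, indexed by $M=D',2D',4D',\dots$. We require $M(g)\le D'$ in the first set and $M/2<M(g)\le M$ in the others. By Lemma A.4, the probability $\omega_M$ of $\mathcal C_M$ under two independent *prior* draws satisfies

$$\log\omega_M\le CDL-cML^{-1-3\gamma}. \tag{B.6}$$

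Suppose that $\mathcal E=\mathcal S\cap\mathcal S'\cap\{g\in\mathcal C_M\}$ has probability greater than $1/n$. By symmetry, $\varepsilon$ and $\varepsilon'$ have the same law $Q$ given $\mathcal E$.

**Step 3: Fourier domination.** Put $\xi_0=(2M)^{1/\gamma}$. Let $k_1$ be the least $k$ with $t_k\xi_0^2\le1/32$, or $K$ if that is smaller. Then $k_1\ge k_0$ and $\eta_{k_1}^{-\gamma}\le CM$. For the $\nu$ of Lemma A.3(ii), we claim that

$$|\chi_g(\xi)|e^{-\eta_*^2\xi^2}\le\nu(\xi)\quad\text{for all }\xi\text{ and all }g\in\mathcal C_M. \tag{B.7}$$

This is immediate if $k_1=K$. Otherwise $2\xi_0\le\Xi$, and there are three ranges.

- For $|\xi|\le\xi_0$, use $|\chi_g|\le1/2$ on $[\xi_0,2\xi_0]$ and (B.4). They give $|\chi_g(\xi)|\le1-3\xi^2/(32\xi_0^2)\le1-2t_{k_1}\xi^2\le\nu(\xi)$.
- For $\xi_0\le|\xi|\le\Xi$, take the least $k\ge k_1$ with $t_k\xi^2\le1/4$. Then $\nu(\xi)\ge\pi_k/2\ge(\xi_0/|\xi|)^\gamma/2=M|\xi|^{-\gamma}$.
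- For $|\xi|>\Xi$, we have $e^{-\eta_*^2\xi^2}\le e^{-(L^2-2)/4}e^{-2t_K\xi^2}\le\pi_Ke^{-2t_K\xi^2}\le\nu(\xi)$.

**Step 4: the contradiction.** Take $u$ from Lemma A.3(ii), and put $\tilde u=u\,dQ/dP$. Relative to independent prior draws, the design law and $dy$, the two posterior draws and the data have joint density

$$\frac{\phi_{\eta_*^2}(y-m_0(X)-\varepsilon)\,\phi_{\eta_*^2}(y-m_0'(X)-\varepsilon')}{p(y\mid X)} .$$

Integrate over $y$, apply Fourier inversion, and average over the IID design. By (B.7),

$$\begin{aligned}&E\left[1_{\mathcal C_M}(g)\,\tilde u(\varepsilon)\tilde u(\varepsilon')\,p(Y\mid X)\right]\\&\quad=E_{\rm prior}\left[\frac{1_{\mathcal C_M}(g)}{(2\pi)^n}\int|\widehat{uQ}(\xi)|^2\prod_i\chi_g(\xi_i)e^{-\eta_*^2\xi_i^2}\,d\xi\right]\le\omega_M .\end{aligned}$$

Apply Jensen's inequality conditionally on $\mathcal E$. Using $E_Q\log(dQ/dP)\ge0$, (B.5) and (A.2), we obtain

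$$2E_Q\log u-H(Q_{t_{k_0}})-CL^3D\le\log\omega_M . \tag{B.8}$$

Since $Q$ is concentrated on $\mathcal G$, (A.2) gives $J_k(Q)\le L^{-C_1}\eta_k^{-\gamma}+L$ for $k_0\le k\le K$. Moreover, $\eta_k^{-\gamma}\le CM$ for $k\le k_1$, and $\pi_k\eta_k^{-\gamma}\le CM$ for $k>k_1$. By Lemma A.3(ii), the left side of (B.8) is at least $-CL^{4-C_1}M-CL^5D$. Together with (B.6),

$$cML^{-1-3\gamma}\le CL^{4-C_1}M+CL^5D .$$

This is impossible when $C_1\ge6+3\gamma$, because $M\ge L^{7+3\gamma}D$. So each $\mathcal E$ has probability at most $1/n$, which proves case (a).

In case (b), do not partition $\mathcal C$, and take $k_1=K$. Then (B.7) holds for every $g$. Now $J_k(Q)\le CD+L$, so the left side of (B.8) is at least $-CL^3D$. The right side is at most $-cD'$, which is again a contradiction. ■

### B.4 Proof of Corollary 3.3

By Proposition 2.1, $J_k(P)\ge c\delta_n^{-\gamma}$ if $\eta_k\ge\delta_n$, and $J_k(P)\le C\delta_n^{-\gamma}$ if $\eta_k\le\delta_n$. Also $\delta_n\ge n^{-1/\gamma}$, since $t\,\mathcal I(P_t)\le n$.

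Work on the event of that proposition, and let $C'$ be large. If $L^{C'}\delta_n\le1$, then $\delta_\gamma(L^{C_0})\le2L^{C'}\delta_n$, and Theorem 3.1(ii) applies. Otherwise the upper bound follows from $\sup|\hat m-m|\le2$. On the same event, the condition of Theorem 3.2(b) holds for $\delta\asymp L^{-3/\gamma}\delta_n$. This gives the lower bound. ■

### B.5 Proof of Proposition 4.1

For fixed $\theta$ and small $c$, the vector $M_\theta e+\sqrt tZ$ is distributed as $M_\theta(e+c\sqrt tZ')$ plus an independent Gaussian vector. Linear changes of variable and convolution preserve the mass of an envelope. Lemma A.1 therefore bounds the complexity for fixed $\theta$ by $CL^2(1+t^{-1/2})$. It is zero if the innovation law is known.

A net of $n^C$ values of $\theta$ approximates every $M_\theta e$ within Euclidean distance $\sqrt{t/n}$. Whenever $|a-a'|\le\sqrt{t/n}$, we have $\phi_t(y-a)\le3\phi_{t(1+1/n)}(y-a')$. Varying $\theta$ therefore adds at most $CL$ to the bound. ■

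## C Proofs of the Technical Lemmas

**Proof of Lemma A.1.** Scale to $t=1$. Unit normal location mixtures over $[-1,1]$ can be covered by $e^{CL^2}$ brackets of $L^1$ size $1/n$ (Ghosal and van der Vaart, 2001, Theorem 3.1).

Split $[-a,a]$ into $\lceil a\rceil$ intervals of length at most two. Replace the mixture over each interval by an upper bracket, and round its weight up to a multiple of $1/(n\lceil a\rceil)$. This gives $e^{C(1+a)L^2}$ majorants, each of mass at most $(1+1/n)^2$. Sum their $n$-fold products. ■

**Proof of Lemma A.2.** Put $t=t_k$ and $\sigma=\theta\eta_k$, and let $R$ be the law of $U_1$. We first show that, for $Q$ with bounded support,

$$H(Q_t*R^{\otimes n})-H(Q_t)\le C\sigma^2\mathcal I(Q_t)\le C\theta^2J_{k+1}(Q). \tag{C.1}$$

Add the coordinates of $U$ one at a time. Let $f$ be the density before step $i$, let $f_a$ be its translate by $a$ along axis $i$, and let $\bar f$ be the average of $f_a$ over $|a|\le2\sigma$.

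The function $a\mapsto\log f_a(y)+a^2/(2t)$ is convex. So for $|a_0|\le\sigma$ we have $f_a(y)\ge e^{-1/2}f_{a_0}(y)$ on one of the two intervals of length $\sigma$ adjacent to $a_0$. Hence $f_{a_0}\le C\bar f$.

The entropy increase at step $i$ is a mutual information, so it is at most $E\,\mathrm{KL}(f_{U_i}\|\bar f)$. Because the ratio is bounded, this is at most a constant times the squared Hellinger distance. That in turn is at most $C\sigma^2$ times the $i$th diagonal Fisher information of $f$. Fisher information decreases under convolution, so summing over $i$ and using (A.1) proves (C.1).

Now let

$$G=\lambda_k-E\left[\log(p_t*R^{\otimes n})(\varepsilon+U+\eta_kZ)\mid\varepsilon,U\right].$$

Then $\ell_k(\varepsilon+U)\ge\lambda_k-G$. Jensen's inequality gives $Ee^{-G}\le1$, so $EG^-\le1$.

For an event determined by $\varepsilon$ with probability greater than $1/n$, (C.1) and the argument for (A.2) bound the conditional mean of $G$ by $C\theta^2E_Q\iota_{k+1}+CL$. Thus $E(G\mid\varepsilon)\le C(\theta^2\iota_{k+1}^++L)$ outside a set of probability $1/n$. Off that set, $G^+/(\theta^2\iota_{k+1}^++L)$ has integral at most $C$. Markov's inequality finishes the proof. ■

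**Proof of Lemma A.3.** We first prove a general inequality.

*Step 1.* Let $V$ have second moments, let $W_0\sim N(0,s_0I)$ with $s_0>0$, and let $W_1,\dots,W_N$ be centered Gaussian increments, each along one axis. All are independent. Put $V_j=V+W_0+\dots+W_j$.

For $\mathcal A\subset\{1,\dots,N\}$, let $\phi^{\mathcal A}$ be the density of $W^{\mathcal A}=W_0+\sum_{j\in\mathcal A}W_j$. Suppose that $\prod_i\nu(\xi_i)=E_\Pi\hat\phi^{\mathcal A}(\xi)^4$ for some law $\Pi$ of $\mathcal A$.

Let $r_j>0$ satisfy $Er_j(W_j,y)=1$ for every $y$, with $\log r_j(W_j,V_j)$ integrable. Put $a_j=E[\log r_j(W_j,V_j)\mid V]$. We claim that, for $F\in\mathcal B(\nu)$,

$$-2E\log F(V)\ge H(V_0)-E\log E_\Pi\exp\Big(-\sum_{j\in\mathcal A}a_j\Big). \tag{C.2}$$

We may assume $F\ne0$. Define $f_{\mathcal A}$ by $\hat f_{\mathcal A}=\hat F(\hat\phi^{\mathcal A})^2/\prod_i\nu(\xi_i)$. Then

$$F=E_\Pi\,\phi^{\mathcal A}*\phi^{\mathcal A}*f_{\mathcal A},\qquad E_\Pi\int f_{\mathcal A}^2\le1 .$$

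Borell's (1982) inequality, with exponents $1/2$ and $0$, states that for $f\ge0$,

$$2\log Ef^{1/2}(Z)\le E\log E\big[f\big((Z+Z')/\sqrt2\big)\mid Z\big].$$

For $F_{\mathcal A}=\phi^{\mathcal A}*\phi^{\mathcal A}*|f_{\mathcal A}|$ it gives

$$2\log F_{\mathcal A}(y)\le E\log(\phi^{\mathcal A}*f_{\mathcal A}^2)(y+W^{\mathcal A}).$$

Given $V$, draw $\mathcal A$ with probabilities proportional to $\Pi(\mathcal A)F_{\mathcal A}(V)$, independently of the $W_j$. Let $\mathcal K$ be the expected divergence of this conditional law from $\Pi$. Since $F\le E_\Pi F_{\mathcal A}$,

$$2E\log F(V)\le E\log(\phi^{\mathcal A}*f_{\mathcal A}^2)(V+W^{\mathcal A})-2\mathcal K .$$

The function $\Pi(\mathcal A)(\phi^{\mathcal A}*f_{\mathcal A}^2)(y)$ has total mass at most one. The marginal law of $\mathcal A$ has divergence $\mathcal K-I(\mathcal A;V)$ from $\Pi$. Gibbs' inequality therefore gives

$$-2E\log F(V)\ge H(V+W^{\mathcal A}\mid\mathcal A)+I(\mathcal A;V)+\mathcal K . \tag{C.3}$$

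Condition on a value of $\mathcal A$ and add its increments in order. Adding $W_j$ raises the entropy by the mutual information between $W_j$ and the current sum. By data processing, this is at least the mutual information between $W_j$ and $V_j$. By Gibbs' inequality, the latter is at least $E(a_j\mid\mathcal A)$.

Also $H(V_0\mid\mathcal A)\ge H(V_0)-I(\mathcal A;V)$. The right side of (C.3) is thus at least $H(V_0)+E\sum_{j\in\mathcal A}a_j+\mathcal K$. The variational formula for relative entropy, applied given $V$, proves (C.2).

Below, $\Lambda_j(\cdot,y)$ is the density of $W_j$ given $V_j=y$, relative to the marginal law of $W_j$.

*Step 2: part (i).* Take $V\sim Q_{t-\tau}$ and $s_0=\tau/4$. Let $W_i$ have variance $t$ along axis $i$, and let $\Pi$ include each $i$ independently with probability $v$. Choose $r_i=(1+\Lambda_i)/2$, and put

$$d_i(y)=E\frac{\{\Lambda_i(W_i,y)-1\}^2}{\Lambda_i(W_i,y)+1}.$$

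By Jensen's inequality, $Ee^{-a_i}\le E\{1/r_i(W_i,V_i)\}=1-Ed_i(V_i)/2$. So (C.2) gives

$$-2E\log F(V)\ge H(V)+\frac v2\sum_iEd_i(V_i).$$

Regard $W_i$ as a scalar, and let $b_i=E(W_i\mid V_i)/\sqrt t$ and $\beta_i=E(W_i^2\mid V_i)/t$. Cauchy–Schwarz gives $b_i^2\le\min\{d_i(V_i)(1+\beta_i),\beta_i\}$. Since $Ee^{\beta_i/4}\le\sqrt2$, splitting at $\beta_i=CL$ yields

$$Eb_i^2\le CL\,Ed_i(V_i)+1/n .$$

Finally, $-b_i/\sqrt t$ is the $i$th partial derivative of the log-density of $V_i$. Hence $\sum_iEb_i^2\ge t\,\mathcal I(Q_{2t})\ge J_{k-1}(Q)$, which proves (i).

*Step 3: the entropy bound in part (ii).* Take $V\sim Q$ and $s_0=t_K$. For $k_1<k\le K$, let $W_{ik}$ have variance $t_k$ along axis $i$, and order the increments by decreasing $k$. Under $\Pi$, include $W_{ik}$ exactly when $k>\kappa_i$, for independent copies $\kappa_i$ of $\kappa$. Coordinate $i$ then receives total variance $t_{\kappa_i}$.

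Choose $r_{ik}=\Lambda_{ik}$. We have

$$\sum_iEa_{ik}=J_k(Q),\qquad Ee^{-a_{ik}}\le1,\qquad a_{ik}\le\tfrac12\log2 .$$

The last bound is Gibbs' inequality given $V$, because $W_{ik}$ doubles the noise variance of coordinate $i$. Since $a^2\le C(e^{-a}-1+a)$ for $a\le1$, it follows that $Ea_{ik}^2\le CEa_{ik}$.

Fix $i$, and put $x=\sum_{k_1<k\le\kappa_i}a_{ik}$. We claim that

$$e^x-1-x\le CL^2\sum_{k_1<k\le\kappa_i}2^{(\kappa_i-k)/2}a_{ik}^2 .$$

If all terms of $x$ are at most $1/L$, the left side is at most $Cx^2\le CL\sum a_{ik}^2$. Otherwise let $k$ be the smallest index with $a_{ik}>1/L$. Then $e^x\le CL^2a_{ik}^22^{(\kappa_i-k)/2}$, and the left side is at most $e^x+x^2$. This proves the claim.

Because $\gamma\ge1$, we have $E_\Pi[2^{(\kappa_i-k)/2};\kappa_i\ge k]\le CL\pi_k$. Therefore

$$E\log E_\Pi e^x\le E\,E_\Pi(e^x-1)\le CL^3\sum_k\pi_kEa_{ik}.$$

Substitution in (C.2) gives, for all $F\in\mathcal B(\nu)$,

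$$-2E_Q\log F\ge H(Q_{t_{k_1}})-CL^3\sum_k\pi_kJ_k(Q). \tag{C.4}$$

If $k_1=K$ there are no increments, and (C.4) holds for any $\gamma$.

*Step 4: duality.* The set $\mathcal B(\nu)$ is the nonnegative part of the unit ball of a reproducing kernel Hilbert space. Its kernel $\Gamma$ has transform $\prod_i\nu(\xi_i)$ and is bounded, continuous and positive. By weak compactness and Fatou's lemma, some $F^*\in\mathcal B(\nu)$ maximizes $E_Q\log F$. The maximum is finite. Differentiating along segments gives $E_Q(F/F^*)\le1$ for all $F\in\mathcal B(\nu)$.

Put $u=\min(1/F^*,b)$, and let $F$ be $\Gamma*(uQ)$ divided by its Hilbert norm. That norm equals $E_Q(Fu)\le1$, which is the required Fourier bound. For large $b$, the bound on $E_Q\log u$ follows from (C.4) by monotone convergence. ■

**Proof of Lemma A.4.** *Part (i).* The translates of $\varphi_0,\dots,\varphi_d$ reproduce affine functions. At every point, level $j'$ therefore contributes a standard deviation of at least $cLr_0$ to $g$, and of at least $cLr_1$ to $\partial_1g$.

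Take independent uniform points $x_0,\dots,x_N$. Except with conditional probability $CN/D'$, the level-$j'$ coefficients active at $x_l$ are inactive at all earlier points. Successive conditioning gives

$$\Pr\{|g(x_l)-g(x_0)|\le2r_0\text{ for all }l\}\le(C/L+CN/D')^N\le8^{-N}$$

for $N=\lfloor cD'\rfloor$. Given any $g$ with $[g]_{1/2}\le r_0$, the same event has probability at least $2^{-N-1}$. Division proves the first bound. The second follows in the same way from the events $|\partial_1g(x_l)|\le r_1$.

*Part (ii).* We first prove that, for even $N$ and $|\xi|\le\Xi$,

$$E\{|\xi|^\gamma|\chi_g(\xi)|\}^N\le\{CL^{1+3\gamma}(N+D)\}^Ne^{CDL}. \tag{C.5}$$

Let $J$ be the largest integer with $2^{Js}\le|\xi|L^{-3}$, and put $h=2^{-J}$. If $J<j_0$, (C.5) follows from $|\chi_g|\le1$. Otherwise $j_0\le J\le j_1$. With signs $\varsigma_i$, half of them positive, Gaussian integration gives

$$E|\chi_g(\xi)|^N\le C^N\int\exp\Big\{-\sum_{j=j_0}^J4^{(J-j)s}\sum_{z,a}\Big(\sum_{i=1}^N\varsigma_i\varphi_a(2^jx_i-z)\Big)^2\Big\}dx. \tag{C.6}$$

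*Clusters.* Fix the dyadic cells of side $h$ that contain $x_1,\dots,x_N$. At level $j\le J$, link two points if the indices of their level-$j$ cells differ by at most two in each coordinate. Call the connected components clusters. They merge as $j$ decreases, and distinct clusters share no active basis function at their level.

At level $J+1$, declare each point to be a cluster and its own leader. When clusters merge, the leader of a largest one leads the union, with ties broken by index. Let $j(i)\ge j_0$ be the smallest level at which $i$ is a leader, and let $\mathcal C_i$ be its cluster at that level. Call $i$ a root if $j(i)=j_0$. There are at most $D$ roots.

The sets $\mathcal C_i$ are nested or disjoint. If $\mathcal C_i\subset\mathcal C_l$ with $i\ne l$, then $|\mathcal C_l|\ge2|\mathcal C_i|$. So at most $N2^{-b}$ of them have size in $[2^b,2^{b+1})$, and

$$\prod_i|\mathcal C_i|\le C^N. \tag{C.7}$$

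*Integration within cells.* Let $j=j(i)\le J$, and let $z_i$ be the level-$j$ cell index of $x_i$. Sum the identity

$$(2^jx-z_i)_a=\sum_z\{\varphi_a(2^jx-z)+(z-z_i)_a\varphi_0(2^jx-z)\}$$

over $\mathcal C_i$, with signs. At most $C|\mathcal C_i|$ indices $z$ contribute, and each has $|z-z_i|\le C|\mathcal C_i|$. By Cauchy–Schwarz, the squares in (C.6) belonging to this cluster and level sum to at least

$$c|\mathcal C_i|^{-3}\Big|\sum_{l\in\mathcal C_i}\varsigma_l(2^jx_l-z_i)\Big|^2 .$$

Different $i$ use different terms of (C.6). These linear forms are triangular, because every other member $l$ of $\mathcal C_i$ has $j(l)>j(i)$.

Integrate the $x_i$ in order of increasing $j(i)$. Use the cell volume $h^d$ for roots and for points with $j(i)=J+1$, and a Gaussian integral for the others. By (C.7), the fixed cells contribute at most

$$C^Nh^{dN}\prod_{i\text{ not a root}}2^{-(J-j(i))(s-1)d}. \tag{C.8}$$

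*Summation over cells.* At each merger, join the constituent clusters by a spanning tree of links. This produces a rooted forest on the $N$ points. It has as many edges at level $j$ as there are nonroots with $j(i)=j+1$.

There are at most $(N+1)^N$ rooted forests, $(CL)^N$ assignments of edge levels, and $h^{-dD}$ choices of root cells. Given these, the remaining cells can be chosen in at most

$$C^N\prod_{i\text{ not a root}}2^{(J-j(i))d}$$

ways. Since $s\ge2$, the product in (C.8) offsets this product. Hence (C.6) is at most $(CLNh^d)^Nh^{-dD}$, which proves (C.5).

*The tail bound.* The assertion is trivial unless $M\ge CL^{2+3\gamma}D$. In that case apply Markov's inequality to (C.5), with an even $N$ equal to a small multiple of $ML^{-1-3\gamma}$. This bounds $\Pr\{|\xi|^\gamma|\chi_g(\xi)|>M/4\}$ as asserted for each fixed $\xi$.

The Lipschitz constant of $\chi_g$ is at most $C\int|g|$. This variable is sub-Gaussian with bounded scale, so it exceeds $\Xi^\gamma$ with probability at most $e^{-M}$. A union bound over a grid of mesh $\Xi^{-2\gamma}$, which has at most $n^C$ points, completes the proof. ■
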